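# Learning Feedback Nash Equilibria of Linear-Quadratic Games from Noisy Input/Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficiently rich exact input/output data determine the feedback Nash equilibria (FNEs) of a finite-horizon linear-quadratic game. We ask how accurately noisy data determine them when the order of the plant is unknown and its impulse response is only known to decay like $\gamma^l$. The analysis is local, around a stable plant whose coupled Riccati recursion converges to an attracting, stabilizing fixed point. The answer depends on the spectral radius $\rho$ of an explicit matrix. If $\rho<1$, as holds for a single player, $M$ samples give the first equilibrium input with error $O(M^{-1/2})$, uniformly over long horizons $T$. If $\rho>1$ and a nondegeneracy condition holds, the local minimax error (capped at one) has order
$$\min\{1,\ \rho^{T}M^{-1/2},\ M^{-\alpha/2}\},\qquad \alpha=1-\frac{\log\rho}{\log(1/\gamma)},$$
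for large $T$ and $M$. Under the same conditions, the infinite-horizon FNE persists under small perturbations when $\gamma\rho<1$. When $\gamma\rho>1$, arbitrarily close plants have no finite-window FNE near it. Every regime occurs for two-player games with a nilpotent plant.

**Key words.** linear-quadratic games, unknown dynamics, noisy data, unmodeled dynamics, minimax rate

## 1. Introduction

Linear-quadratic (LQ) dynamic games are a basic model of competing controllers. Their feedback Nash equilibria (FNEs) are computed by a coupled Riccati recursion [3], and recent work studies iterative and data-driven algorithms [4] and the long-horizon behavior of the recursion [2, 5]. Huang, Yang, Cao and Mei [1] dispense with both the model and the state. They run the recursion on input histories, using a predictor built from exact offline data, and recover the equilibria of the known-dynamics game. Noisy data are left open.

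Their equivalence says that the equilibrium is a function of the input/output behavior. We ask for the modulus of continuity of this function. The question does not reduce to perturbing $(A,B,C,D)$, because plants that are close in behavior need not have the same order, and a feedback strategy may use every state of the plant.

The closest positive results keep the state space fixed. Ren and Kamgarpour [6] bound the change in finite-horizon equilibrium policies caused by errors in the system and cost matrices. For finite stochastic games, generic Markov equilibria persist under perturbation [7], and equilibria of an approximate model are approximate equilibria [8]. For one player, certainty equivalence is efficient [9], and robust design from truncated impulse responses handles unknown order [10].

There are also qualitative warnings. Closed-loop Nash solutions can be ill posed under fast parasitic modes [11], and a small perturbation can make a new variable payoff-relevant [12]. In rational expectations models, a solution can lose stability under learning when superfluous lags are admitted [14]. Our condition $\rho<1$ is a determinacy condition of the Blanchard–Kahn type [13]. To our knowledge, neither the modulus of continuity nor the statistical rate of an FNE has been found for plants of unknown order.

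Under Assumptions 2.1 and 2.2 below, we prove the following.

1. We bound the modulus of continuity of the finite-horizon FNE, with constants independent of the horizon. The bound is sharp when $\rho>1$.
2. Truncated correlation analysis followed by the recursion of [1] attains this bound from noisy data. When $\rho>1$, no method does better, even with adaptive bounded inputs. If $\gamma\rho\ge1$, the number of samples needed grows like $\rho^{2T}$.
3. Perturbations of the system matrices are harmless at every horizon. When $\rho>1$, one additional weakly coupled state destroys this uniformity.
4. The infinite-horizon FNE is continuous in the plant if $\gamma\rho<1$. If $\gamma\rho>1$, it cannot be continued to nearby plants by any choice among their finite-window FNEs.

Section 2 introduces the model and the number $\rho$. Sections 3 and 4 treat finite and infinite horizons, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the appendices.

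## 2. Preliminaries

We write $|\cdot|$ for Euclidean and spectral norms and $r(\cdot)$ for the spectral radius.

### 2.1. The Game and Its Riccati Recursion

A plant is an impulse response $g=(g_l)_{l\ge0}$ with $g_l\in\mathbb R^{p\times m}$. Player $i\in\{1,\dots,N\}$ chooses the block $u^i_t$ of $u_t=\sum_iE^iu^i_t$, where $[E^1,\dots,E^N]=I_m$. The outputs and costs are
$$y_t=\sum_{l\ge0}g_lu_{t-l},\qquad J^i=\frac12\sum_{t=1}^T\delta_i^{t-1}\big(y_t^\top Q^iy_t+u_t^\top R^iu_t\big).$$
Here $\delta_i\in(0,1]$, $Q^i\succeq0$, $R^i=\operatorname{diag}(R^{i1},\dots,R^{iN})\succeq0$ and $R^{ii}\succ0$. The plant is at rest until it receives the initial inputs $u_{\rm ini}=\operatorname{col}(u_{1-T_{\rm ini}},\dots,u_0)$.

For a realization $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t+Du_t$ and a tuple $P=(P^1,\dots,P^N)$ of symmetric matrices, define
$$
\begin{aligned}
H(P)&=\operatorname{col}_i\,E^{i\top}\big(D^\top Q^iD+R^i+\delta_iB^\top P^iB\big),\\
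K(P)&=-H(P)^{-1}\operatorname{col}_i\,E^{i\top}\big(D^\top Q^iC+\delta_iB^\top P^iA\big),\\
\Phi^i(P)&=(C+DK)^\top Q^i(C+DK)+K^\top R^iK+\delta_i(A+BK)^\top P^i(A+BK),
\end{aligned}\tag{2.1}
$$
with $K=K(P)$. Put $P_0=0$, $P_{k+1}=\Phi(P_k)$ and $K_k=K(P_k)$. If $H(P_0),\dots,H(P_{T-1})$ are invertible, the $T$-stage game has a unique FNE, with first-stage gain $K_{T-1}$ [3, Corollary 6.1].

Along an input history, the cost-to-go is a function of the inputs alone, and $H(P_k)$ consists of second derivatives in the current inputs. So neither these matrices nor the equilibrium inputs depend on the realization. With the past inputs as the state, (2.1) is the backward algorithm of [1], with its predictor read from $g$. When the invertibility condition holds, we write the first equilibrium input as
$$u_1=\mathsf K_T(g)\,u_{\rm ini}.$$
The matrix $\mathsf K_T(g)$ is the object to be learned. It is a rational function of the coefficients $g_l$ with $l<T+T_{\rm ini}$.

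Fix a nominal plant $g^*$ with an $n$-dimensional realization $(A,B,C,D)$, and fix $T_{\rm ini}\ge n+1$.

**Assumption 2.1.**
1. $r(A)<1$, and every $H(P_k)$ is invertible.
2. $P_k\to P_*$ and $H=H(P_*)$ is invertible. With $K=K(P_*)$, the matrix $F=A+BK$ has $r(F)<1$.
3. The derivative $\mathcal R=\Phi'(P_*)$ has $r(\mathcal R)<1$.

Invertibility, convergence and closed-loop stability are the conditions on which [1, 2] base their infinite-horizon results. The last item makes the limit attracting.

### 2.2. The Anticipation Matrix

Let $W^i=(C+DK)^\top Q^iD+K^\top R^i+\delta_iF^\top P^i_*B$. This matrix gives the marginal cost to player $i$ of each input, and her first-order condition is $W^iE^i=0$. Put
$$\mathbf F=\operatorname{diag}_i(\delta_iF^\top),\qquad \mathbf B=\operatorname{diag}_i\big(\delta_i(BE^i)^\top\big),\qquad \mathbf W=\operatorname{col}_i(W^i),$$
$$\mathbf C=\operatorname{col}_i\big((C+DK)^\top Q^i\big),\qquad \mathbf D=\operatorname{col}_i\big((DE^i)^\top Q^i\big),$$
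$$\mathcal L=-H^{-1}\mathbf B,\qquad \mathcal S=\mathbf F+\mathbf W\mathcal L,\qquad \mathcal E=\mathbf C-\mathbf WH^{-1}\mathbf D,\qquad \rho=r(\mathcal S).$$

These matrices come from the affine part of the classical recursion. If a known offset $o_t$ is added to $y_t$, the linear terms of the value functions obey $S_t=\mathcal SS_{t+1}+\mathcal Eo_t$, and the input moves by $\mathcal LS_{t+1}-H^{-1}\mathbf Do_t$. We therefore call $\mathcal S$ the *anticipation matrix*.

**Assumption 2.2.** Either $\rho<1$, or $\rho>1$ and the following holds. The eigenvalues of $\mathcal S$ of modulus $\rho$ are simple, and one of them, $\mu$, with left eigenvector $\psi$, satisfies $\psi^\top\mathcal E\ne0$ and $\det(I-\mu A)\ne0$.

When $\rho>1$, fix a unit vector $w\in\mathbb R^p$ with $\psi^\top\mathcal Ew\ne0$ and a coordinate vector $v\in\mathbb R^m$. Let $\Delta^{(l)}$ be the impulse response whose only nonzero coefficient is $wv^\top$, at lag $l$.

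**Notation.** The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the nominal game, on $T_{\rm ini}$ and on fixed decay rates. They do not depend on the horizon, the sample size or the perturbation. We put $d(\mathsf K,\mathsf K')=\min\{1,|\mathsf K-\mathsf K'|\}$, with $d=1$ if either matrix is undefined.

## 3. Finite-horizon Game with Noisy Data

Fix $\gamma\in(r(A),1)$. The plants that decay at rate $\gamma$ and agree with $g^*$ to accuracy $\sigma$ form the set
$$\mathcal G(\sigma)=\big\{g:\ |g_l-g^*_l|\le\min\{\sigma,\gamma^l\}\text{ for all }l\big\}.$$
Define
$$\omega_T(\sigma)=\begin{cases}\sigma,&\rho<1,\\ \min\{1,\ \sigma\rho^T,\ \sigma^\alpha\},&\rho>1,\end{cases}\qquad \alpha=1-\frac{\log\rho}{\log(1/\gamma)},\qquad L=\Big\lfloor\frac{\log(1/\sigma)}{\log(1/\gamma)}\Big\rfloor.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there are $T_0$ and $\sigma_0>0$ such that, for all $T\ge T_0$ and $0<\sigma\le\sigma_0$,*
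$$\sup_{g\in\mathcal G(\sigma)}d\big(\mathsf K_T(g),\mathsf K_T(g^*)\big)\lesssim\omega_T(\sigma).$$
*If $\rho>1$, the reverse inequality also holds. It is attained, up to a constant, by a finite-order plant $g=g^*+\varepsilon\Delta^{(l)}$ for which $\mathsf K_T(g)$ is defined.*

*Proof.* See Appendix B.

Now let the offline data be noisy. An *experiment* starts the plant at rest and applies inputs $u^d_1,\dots,u^d_M\in[-1,1]^m$, which may be randomized and may depend on earlier observations. It records
$$y^d_t=\sum_{l\ge0}g_lu^d_{t-l}+\nu_t,\qquad \nu_t\sim\mathcal N(0,I_p)\ \text{independent}.$$
The following method uses the costs and $\gamma$. It does not use $g^*$, $n$ or $\rho$.

**Algorithm 3.1 (Truncated backward algorithm).**
1. Apply inputs whose entries are independent uniform signs, and set $\sigma=M^{-1/2}$.
2. Set $\hat g_l=(M-l)^{-1}\sum_{t=l+1}^My^d_t(u^d_{t-l})^\top$ for $l\le L$, and $\hat g_l=0$ for $l>L$.
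3. Run (2.1) for $\hat g$ and return $\hat{\mathsf K}=\mathsf K_T(\hat g)$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold and put $\sigma=M^{-1/2}$. There are $T_0$ and $M_0$ such that, for all $T\ge T_0$ and $M\ge M_0$:*

*(i) Algorithm 3.1 satisfies $\mathbb E_g\,d(\hat{\mathsf K},\mathsf K_T(g))\lesssim\omega_T(\sigma)$ for every $g\in\mathcal G(\sigma)$.*

*(ii) If $\rho>1$, then for every experiment and every estimator $\hat{\mathsf K}$ there is a finite-order $g\in\mathcal G(\sigma)$, with $\mathsf K_T(g)$ defined, such that $\mathbb E_g\,d(\hat{\mathsf K},\mathsf K_T(g))\gtrsim\omega_T(\sigma)$.*

*Proof.* See Appendix B.

Taking the worst case over long horizons gives three regimes.

| Regime | Error from $M$ samples |
|---|---|
| $\rho<1$ | at most of order $M^{-1/2}$ |
| $1<\rho<1/\gamma$ | of order $M^{-\alpha/2}$, with $0<\alpha<1$ |
| $\rho\ge1/\gamma$ | of order one; horizon $T$ requires $M\gtrsim\rho^{2T}$ |

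**Remark.** By (A.4) below, the equilibrium responds to a model error $\Delta$ through sums of the form $\sum_l\mu^l\Delta_l$. This is the transfer function of the error at the point $1/\mu$, inside the unit disc, whereas experiments measure it on the unit circle. Learning the equilibrium thus contains a problem of analytic continuation, and $\alpha$ is the exponent familiar from stable extrapolation [15]. Passing from a modulus of continuity to a minimax rate follows the approach of [16].

The next theorem shows that the difficulty comes from the unknown order. Part (i) is the expected analogue of the fixed-state results [6, 7].

**Theorem 3.3.** *(i) Under Assumption 2.1, a sufficiently small change of size $\varepsilon$ in $(A,B,C,D)$ leaves every $\mathsf K_T$ defined and changes it by $\lesssim\varepsilon$, whatever the value of $\rho$.*

*(ii) Suppose also that Assumption 2.2 holds with $\rho>1$. For all but countably many $\phi\in(1/\rho,1)$ there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, the plant $g_l=g^*_l+\varepsilon\phi^lwv^\top$, of order at most $n+1$, satisfies*
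$$|\mathsf K_T(g)-\mathsf K_T(g^*)|\ge c\quad\text{for some}\quad T=\frac{\log(1/\varepsilon)}{\log(\phi\rho)}+O(1).$$

*Proof.* See Appendix C.

## 4. Infinite-horizon Game with Noisy Data

To compare plants of different orders, we write a stationary linear strategy profile as $u_t=\sum_{j\ge1}\kappa_ju_{t-j}$ and put $\|\kappa\|_1=\sum_j|\kappa_j|$. The nominal limit is $\kappa^*_j=KA^{j-1}B$.

**Definition 4.1.** A profile $\kappa$ is an *FNE* of the infinite-horizon game if, after every finite input history, it generates square-summable inputs and no player can lower her cost by a deviation under which the inputs remain square-summable. It has a *finite window* if it is a linear function of the last $T'$ inputs and outputs, for some $T'$.

Finite-window profiles are those used in [1]. They include every state feedback for a minimal finite-dimensional realization.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold.*

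*(i) Suppose $\gamma\rho<1$. For small $\sigma$ and every $g\in\mathcal G(\sigma)$, the first-stage strategies converge as $T\to\infty$ to an FNE $\kappa(g)$, which has a finite window if $g$ has finite order. Moreover $\sup_{g\in\mathcal G(\sigma)}\|\kappa(g)-\kappa^*\|_1\to0$ as $\sigma\to0$, and Theorems 3.1 and 3.2 hold with $T=\infty$ for $\mathsf K_\infty=\lim_T\mathsf K_T$.*

*(ii) Suppose $\gamma\rho>1$. There is $c>0$ such that, for all large $l$, every finite-window FNE $\kappa$ for the plant $g^*+\gamma^l\Delta^{(l)}\in\mathcal G(\gamma^l)$ satisfies $\|\kappa-\kappa^*\|_1\ge c$.*

*Proof.* See Appendix D.

Part (ii) allows every window length and does not refer to the recursion. The discontinuity therefore cannot be removed by changing the terminal cost or the equilibrium solver.

## 5. Examples and Further Analysis

**Common costs.** If all players have the same cost, including the case $N=1$, then all $W^i$ coincide. The conditions $W^iE^i=0$ force $\mathbf W=0$, so $\rho=\delta_1r(F)<1$ under Assumption 2.1. The two slower regimes thus require a conflict of interest.

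**Every $\rho>1$ occurs.** Take two players with scalar inputs, $\delta_i=1$, and
$$x^1_{t+1}=u^1_t,\qquad x^2_{t+1}=x^1_t-u^2_t,\qquad x^3_{t+1}=u^2_t-\beta u^1_t,\qquad y_t=\operatorname{col}(x^2_t,x^3_t).\tag{5.1}$$
Player $i$ has stage cost $\frac12[(y^i_t)^2+(u^i_t)^2]$. The plant is nilpotent, with no feedthrough, and there are no cross weights.

**Proposition 5.1.** *For $\beta>4$, this game satisfies Assumptions 2.1 and 2.2 with $\rho=\beta/4$. The assumptions and the inequality $\rho>1$ persist under small admissible changes of all the game data.*

*Proof.* Let $\mathbf e_j$ denote the coordinate vectors. We have $A=\mathbf e_2\mathbf e_1^\top$, and the columns of $B$ are $(1,0,-\beta)^\top$ and $(0,-1,1)^\top$. Direct substitution shows that every $H(P_k)$ is lower triangular with positive diagonal, that $K_k=0$, and that for $k\ge2$,
$$P^1_k=\operatorname{diag}(1,1,0),\qquad P^2_k=\operatorname{diag}(0,0,1),\qquad H=\begin{bmatrix}2&0\\-\beta&2\end{bmatrix}.$$
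Hence $W^1=\mathbf e_1[0,-1]$ and $W^2=0$. The map $\mathcal R$ depends on its argument $X$ only through the products $X^iA$, and its values are tuples of multiples of $\mathbf e_1\mathbf e_1^\top$. So $\mathcal R^2=0$.

The range of $\mathcal S$ lies in the span of $\varphi=\operatorname{col}(\mathbf e_1,0)$ and $\operatorname{col}(0,\mathbf e_1)$. It multiplies the first vector by $\beta/4$ and annihilates the second, so $\beta/4$ is simple and is the only nonzero eigenvalue. Since $\mathcal S\mathcal E(1,0)^\top=\varphi$, we have $\psi^\top\mathcal E\neq0$. Also $\det(I-\mu A)=1$. Persistence follows because the fixed point is attracting and the dominant eigenvalue is simple. ∎

Here player 1 wants $u^1_t=u^2_{t+1}/2$ and player 2 wants $u^2_t=\beta u^1_t/2$. An anticipated action is therefore multiplied by $\beta/4$ at each step backward in time. For $\beta=8$ the recursion converges in two steps, yet the optimal infinite-horizon rate is $M^{-1/4}$ when $\gamma=1/4$. When $\gamma\ge1/2$, horizon $T$ requires order $4^T$ samples.

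**An explicit jump.** Take $\beta=8$, add the state $\xi_{t+1}=\phi\xi_t+u^2_t$ with $0<\phi<1$, and add $\varepsilon\xi_t$ to the equation for $x^2_{t+1}$. To obtain closed formulas, set $R^{21}=-32$ in this paragraph only. Negative cross weights also appear in the example of [1].

Charge $y_{t+1}$ to stage $t$. Player 2 then pays $(u^2-4u^1)^2$ per stage, plays $u^2=4u^1$, and has zero cost-to-go. Twice the cost-to-go of player 1 equals $(x^1)^2+2s\,x^1\xi$ plus a multiple of $\xi^2$. Her first-order condition is $2u^1+s(\phi\xi+u^2)=0$. Starting from $s=\varepsilon$, one backward step gives
$$u^2=-\frac{2\phi s}{1+2s}\,\xi,\qquad s\mapsto\varepsilon+\frac{2\phi s}{1+2s}.$$
For $\varepsilon>0$ the iterates increase to the positive root of $2s^2+(1-2\phi-2\varepsilon)s-\varepsilon$. As $\varepsilon\downarrow0$, the limiting strategy tends to $u^2=-\max\{0,\phi-\frac12\}\,\xi$. At $\varepsilon=0$ it is $u^2=0$. It therefore jumps exactly when $\phi>1/2=1/\rho$.

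## 6. Conclusion

Near a plant satisfying our assumptions, the spectral radius of the anticipation matrix decides how well noisy data determine an FNE when the order is unknown. It can be arbitrarily large even when the plant is nilpotent and the Riccati recursion converges in two steps.

The results are local and concern zero references. We have not treated $\rho=1$, the infinite-horizon boundary $\gamma\rho=1$, or games that otherwise violate Assumption 2.2. The lower bounds concern distance to an exact equilibrium. They do not exclude learning a profile from which deviations gain little.

## Appendix A. Sensitivity of the Recursion

A subscript $k$ on $H,W^i,\mathcal L,\mathcal S,\mathcal E,\mathcal R$ means that $(P_k,K_k)$ replaces $(P_*,K)$. By Assumption 2.1, $P_k\to P_*$ geometrically, and so do these quantities. Let $\bar\rho=\rho$ if $\rho>1$, and fix $\bar\rho\in(\rho,1)$ otherwise. Assumption 2.2 gives $|\mathcal S^k|\lesssim\bar\rho^k$.

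We repeatedly use the following fact. If bounded operators satisfy $\|\Lambda^k\|\lesssim\theta^k$ and $\sum_k\|\Lambda_k-\Lambda\|<\infty$, then
$$\|\Lambda_{k-1}\cdots\Lambda_j-\Lambda^{k-j}\|\le\tau_j\theta^{k-j}\quad(k\ge j),\qquad\tau_j\to0.\tag{A.1}$$
Indeed, in the equivalent norm $\sup_k\theta^{-k}\|\Lambda^ke\|$ we have $\|\Lambda\|\le\theta$. Expanding the product gives the bound $\theta^{k-j}\big[\prod_{s\ge j}(1+\|\Lambda_s-\Lambda\|/\theta)-1\big]$.

Let $\mathsf D_T$ be the derivative of $\mathsf K_T$ at $g^*$, and let $\|\Delta\|_\lambda^2=\sum_l\lambda^{-2l}|\Delta_l|^2$. For finite $T$, coefficients with $l\ge T+T_{\rm ini}$ may be deleted before the next lemma is applied.

**Lemma A.1.** *Let $0<\lambda<1$ with $\lambda\rho\ne1$, and put $\eta=\max\{1,\lambda\rho\}^T\|\Delta\|_\lambda$. There is $c>0$, independent of $T$, such that $\eta\le c$ implies that $\mathsf K_T(g^*+\Delta)$ is defined and*
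$$|\mathsf K_T(g^*+\Delta)-\mathsf K_T(g^*)-\mathsf D_T\Delta|\lesssim\eta^2.\tag{A.2}$$
*Moreover $|\mathsf D_T\Delta|\lesssim\sum_l\bar\rho^{\,l}|\Delta_l|$ for every $\Delta$.*

*Proof.* **(a) A common realization.** Let $h_t=(\lambda^ju_{t-j})_{j\ge1}\in\ell^2$. Write $V$ for the right shift on $\ell^2$, and let $\iota u=(u,0,\dots)$. With state $(x_t,h_t)$, the plant $g^*+\Delta$ has the realization
$$\tilde A=\operatorname{diag}(A,\lambda V),\qquad\tilde B=\operatorname{col}(B,\lambda\iota),\qquad\tilde C=[C,\Gamma],\qquad\tilde D=D+\Delta_0,$$
where $\Gamma h=\sum_{j\ge1}\lambda^{-j}\Delta_jh_j$ and $\|\Gamma\|\le\|\Delta\|_\lambda$.

For $\Delta=0$, the iterates of (2.1) are $\operatorname{diag}(P^i_k,0)$ and the gains are $[K_k,0]$. These iterates and the inverses $H_k^{-1}$ are bounded. So the maps (2.1) have uniformly bounded first and second derivatives in $(\tilde P,\Delta)$ on balls of a fixed radius around these points. Write the perturbed iterates as $\operatorname{diag}(P^i_k,0)+e^i_k$, with blocks
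$$e^i=\begin{bmatrix}X^i&Y^i\\Y^{i\top}&Z^i\end{bmatrix},\qquad Y=\operatorname{col}_i(Y^i).$$

**(b) Linearization.** Put
$$\tilde F_k=\begin{bmatrix}A+BK_k&0\\\lambda\iota K_k&\lambda V\end{bmatrix},\qquad G_k=[C+DK_k,\ 0],\qquad\dot G=[\Delta_0K_k,\ \Gamma].$$
Differentiating (2.1) gives the variation $\dot K=[\dot K_x,\dot K_h]$ of the gain and the variation $e^+$ of the next iterate:
$$
\begin{aligned}
H_k\dot K&=-\operatorname{col}_i\,E^{i\top}\big(\Delta_0^\top Q^iG_k+D^\top Q^i\dot G+\delta_i\tilde B^\top e^i\tilde F_k\big),\\
e^{i+}&=\delta_i\tilde F_k^\top e^i\tilde F_k+\Xi^i+\Xi^{i\top},\qquad\Xi^i=\operatorname{col}(W^i_k,0)\dot K+G_k^\top Q^i\dot G.
\end{aligned}
$$
The second block row of $\Xi^i$ vanishes. Reading off the blocks gives
$$
\begin{aligned}
Z^{i+}&=\delta_i\lambda^2V^\top Z^iV,\\
Y^+&=\lambda\mathcal S_kYV+\mathcal E_k\Gamma+O(\|Z\|),\\
X^+&=\mathcal R_kX+O(|Y\iota|+\|Z\|+|\Delta_0|),
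\end{aligned}\tag{A.3}
$$
where the $O$-terms are linear in the indicated variables.

Let $\Lambda_k$ be the linear map $e\mapsto e^+$ at $\Delta=0$. It converges geometrically to a block triangular operator $\Lambda$. The $X$ and $Z$ diagonal blocks of $\Lambda$ have spectral radius below one. The $k$th power of the $Y$ block has norm at most $\lambda^k|\mathcal S^k|$. Hence (A.1) applies, with some $\theta<1$ if $\lambda\rho<1$ and with $\theta=\lambda\rho$ if $\lambda\rho>1$.

**(c) The remainder.** Put $\eta_k=\max\{1,\theta\}^k\|\Delta\|_\lambda$. Let $\bar e_k$ solve the linear recursion (A.3) from $\bar e_0=0$. By (A.1), $\|\bar e_k\|\le c_1\eta_k$ for a constant $c_1$. If $\eta$ is small and $\|e_j\|\le2c_1\eta_j$ for all $j<k\le T$, Taylor's theorem and (A.1) give
$$\|e_k-\bar e_k\|\lesssim\sum_{j<k}\theta^{k-1-j}\eta_j^2\lesssim\eta_k^2.$$
For small $\eta$ this is at most $c_1\eta_k$, which closes the induction. In particular, the perturbed stage matrices are invertible. Expanding the gain at step $T-1$ and applying it to $(x_1,h_1)$ proves (A.2).

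**(d) The derivative.** In the linear recursion $Z_k=0$. Let $S_k(j)$ be $\lambda^j$ times the $j$th block column of $Y_k$. Then $S_{k+1}(j)=\mathcal S_kS_k(j+1)+\mathcal E_k\Delta_j$, so
$$S_k(j)=\sum_{s=0}^{k-1}\mathcal S_{k-1}\cdots\mathcal S_{k-s}\,\mathcal E_{k-s-1}\Delta_{j+s}.\tag{A.4}$$
The formula for $\dot K$ at step $T-1$ gives
$$(\mathsf D_T\Delta)u_{\rm ini}=\dot K_xx_1+\sum_{j=1}^{T_{\rm ini}}\big[\mathcal L_{T-1}S_{T-1}(j+1)-H_{T-1}^{-1}\mathbf D\Delta_j\big]u_{1-j}.\tag{A.5}$$
By (A.1) and (A.4), $|S_k(j)|\lesssim\sum_l\bar\rho^{\,l}|\Delta_l|$ for $j\le T_{\rm ini}+1$. The recursion for $X_k$ is exponentially stable and is forced only by $S_k(1)$ and $\Delta_0$. So $X_k$ and $\dot K_x$ obey the same bound. ∎

Suppose now that $\rho>1$. Write $\det(I-qA)=\sum_{j=0}^na_jq^j=a(q)$. Let $u^\circ$ be the initial input with $u^\circ_{j-n}=a_jv$ for $0\le j\le n$ and zeros elsewhere. By the Cayley–Hamilton theorem it gives $x_1=0$, so (A.5) becomes
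$$(\mathsf D_T\Delta)u^\circ=\sum_{j=0}^na_j\big[\mathcal L_{T-1}S_{T-1}(n+2-j)-H_{T-1}^{-1}\mathbf D\Delta_{n+1-j}\big]v.\tag{A.6}$$

We also have
$$\max_{0\le s<Nn}|\mathcal L\mathcal S^sz|\gtrsim|\psi^\top z|\qquad(z\in\mathbb R^{Nn}).\tag{A.7}$$
To see this, let $\varphi$ be a right eigenvector for $\mu$. Then $\mathcal L\varphi\ne0$, since otherwise $\mathbf F\varphi=\mu\varphi$ with $|\mu|>1$. Let $\pi(q)=\det(qI-\mathcal S)/(q-\mu)$, a polynomial of degree $Nn-1$. Because $\mu$ is simple, $\mathcal L\pi(\mathcal S)$ is a nonzero multiple of $\mathcal L\varphi\,\psi^\top$. This proves (A.7).

**Lemma A.2.** *If $\rho>1$, there is $j_0$ such that, whenever $j_0\le k\le T$, some $l\in(k-j_0,k]$ satisfies $|\mathsf D_T\Delta^{(l)}|\gtrsim\rho^k$.*

*Proof.* For $n+2\le l\le T$, every subscript occurring when (A.4) is inserted in (A.6) is at least $T-l$. By (A.1),
$$(\mathsf D_T\Delta^{(l)})u^\circ=\mathcal L\mathcal S^{l-n-2}a(\mathcal S)\mathcal Ew+O(\tau'_{T-l}\,\rho^l),\qquad\tau'_j\to0.$$
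We have $|\psi^\top\mathcal S^ja(\mathcal S)\mathcal Ew|=\rho^j|a(\mu)|\,|\psi^\top\mathcal Ew|\gtrsim\rho^j$. By (A.7), the main term is $\gtrsim\rho^l$ for at least one of any $Nn$ consecutive values of $l$. Choose $j_1$ so that the error is at most half of this lower bound whenever $T-l\ge j_1$. Select $l$ in $(k-j_1-Nn,\ k-j_1]$, and take $j_0=j_1+Nn+n+2$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

**(a) Upper bound.** We prove a statement that serves both theorems. If $\Delta$ is deterministic or random, with $\mathbb E|\Delta_l|^2\lesssim\min\{\sigma,\gamma^l\}^2$, then
$$\mathbb E\,d\big(\mathsf K_T(g^*+\Delta),\mathsf K_T(g^*)\big)\lesssim\omega_T(\sigma).\tag{B.1}$$
Delete the lags $l\ge T+T_{\rm ini}$. Lemma A.1 gives
$$d\big(\mathsf K_T(g^*+\Delta),\mathsf K_T(g^*)\big)\lesssim\sum_l\bar\rho^{\,l}|\Delta_l|+\eta^2.\tag{B.2}$$
This also holds when $\eta>c$, because $d\le1$.

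Suppose $\gamma\rho<1$. Put $\hat\rho=\max\{1,\rho\}$, $k=\min\{T,L\}$ and $\lambda=(\gamma/\hat\rho)^{1/2}$. Then $\gamma<\lambda<1/\hat\rho$ and $\omega_T(\sigma)\asymp\sigma\hat\rho^k$. Since $\gamma^{L+1}<\sigma\le\gamma^L$, every fixed $b\in(1,1/\gamma)$ satisfies
$$\sum_{l<T+T_{\rm ini}}b^l\min\{\sigma,\gamma^l\}\lesssim\sigma b^k.$$
The first term of (B.2) therefore has mean $\lesssim\sigma\hat\rho^k$: take $b=\rho$ if $\rho>1$, and sum a convergent geometric series otherwise. Taking $b=1/\lambda$ gives
$$\mathbb E\eta^2\lesssim\sigma^2\lambda^{-2k}=\sigma\hat\rho^k\cdot\sigma\gamma^{-k}\le\sigma\hat\rho^k.$$

Suppose $\gamma\rho\ge1$. Then $\omega_T(\sigma)=\min\{1,\sigma\rho^T\}$, and we may assume $\sigma\rho^T\le1$. Fix $\lambda\in(1/\rho,1)$. The two terms of (B.2) have means $\lesssim\sigma\rho^T$ and $\lesssim(\sigma\rho^T)^2$. This proves (B.1), and with it the upper bound in Theorem 3.1.

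**(b) Lower bound.** Let $\rho>1$ and let $c_0\in(0,1)$ be a small constant. Set
$$(k,\varepsilon)=\begin{cases}(\min\{T,L\},\ c_0\sigma),&\gamma\rho<1,\\(T,\ c_0\min\{\sigma,\rho^{-T}\}),&\gamma\rho\ge1.\end{cases}$$
For large $T$ and small $\sigma$ we have $k\ge j_0$. Take $l$ from Lemma A.2 and put $g'=g^*+\varepsilon\Delta^{(l)}$. Since $\varepsilon\le\min\{\sigma,\gamma^k\}$, this plant lies in $\mathcal G(\sigma)$.

With $\lambda$ as in (a), both cases give
$$\varepsilon\rho^k\asymp c_0\,\omega_T(\sigma),\qquad\varepsilon\rho^k\le c_0,\qquad\eta^2\le c_0\,\varepsilon\rho^k.$$
The linear term in (A.2) is $\gtrsim\varepsilon\rho^k$. For small $c_0$, Lemma A.1 applies and the remainder is at most half of that term. This completes the proof of Theorem 3.1.

**(c) The estimator.** Put $u^d_t=0$ for $t\le0$. For $l\le L$,
$$(M-l)(\hat g_l-g_l)=\sum_{j\ge0}g_j\sum_{t=l+1}^M\big[u^d_{t-j}(u^d_{t-l})^\top-\mathbf 1_{j=l}I\big]+\sum_{t=l+1}^M\nu_t(u^d_{t-l})^\top.$$
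Each entry of a bracket is zero or a product of two distinct independent signs. For fixed $j$ and a fixed entry, different $t$ give different pairs of signs, so these terms are orthogonal. The noise terms are also orthogonal.

We have $\sum_j|g_j|\lesssim1$, and $L\le M/2$ for large $M$. Minkowski's inequality gives $\mathbb E|\hat g_l-g_l|^2\lesssim\sigma^2$. For $l>L$, $|\hat g_l-g^*_l|=|g^*_l|\lesssim\gamma^l$. Thus (B.1) applies to both $\hat g-g^*$ and $g-g^*$, and the triangle inequality proves Theorem 3.2(i).

**(d) Arbitrary estimators.** We use Le Cam's two-point argument [17]. Under any experiment, the chain rule bounds the Kullback–Leibler divergence between the data laws for $g^*$ and $g'$ by
$$\tfrac12\sum_{t=1}^M\mathbb E|\varepsilon wv^\top u^d_{t-l}|^2\le\tfrac12M\varepsilon^2\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The triangle inequality then shows that the two risks sum to at least $\frac12d(\mathsf K_T(g'),\mathsf K_T(g^*))$. Part (b) now proves Theorem 3.2(ii). ∎

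## Appendix C. Proof of Theorem 3.3

**(i)** The errors in the $n$-dimensional recursion obey $X_{k+1}=\mathcal R_kX_k+O(\varepsilon+|X_k|^2)$ while they are small. Since $r(\mathcal R)<1$, the induction in part (c) of Lemma A.1 gives $|X_k|\lesssim\varepsilon$ for all $k$. The gains and the map $u_{\rm ini}\mapsto x_1$ therefore change by $\lesssim\varepsilon$.

**(ii)** Let $\Delta_l=\phi^lwv^\top$. Then $S_k(j)=\phi^j\zeta_kv^\top$, where $\zeta_0=0$ and $\zeta_{k+1}=\phi\mathcal S_k\zeta_k+\mathcal E_kw$. By (A.1), $|\zeta_k|\lesssim(\phi\rho)^k$. By (A.6),
$$(\mathsf D_T\Delta)u^\circ=\phi^2\det(\phi I-A)\,\mathcal L_{T-1}\zeta_{T-1}+O(1).\tag{C.1}$$

For $k>j$, put $f_{j,k}=\mu^{j+1-k}\psi^\top\mathcal S_{k-1}\cdots\mathcal S_{j+1}\mathcal E_jw$. Then $|f_{j,k+1}-f_{j,k}|\lesssim|\mathcal S_k-\mathcal S|$. These numbers are therefore bounded, the limits $f_j=\lim_kf_{j,k}$ exist, and $f_j\to\psi^\top\mathcal Ew\ne0$. So $f(q)=\sum_jf_jq^j$ is analytic in the unit disc and is not identically zero. Dominated convergence gives
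$$(\phi\mu)^{1-k}\psi^\top\zeta_k=\sum_{j<k}(\phi\mu)^{-j}f_{j,k}\ \longrightarrow\ f\big(1/(\phi\mu)\big).$$
Exclude the countably many $\phi$ for which this limit or $\det(\phi I-A)$ vanishes.

For $0\le s<Nn$ we have $\mathcal L_{k+s}\zeta_{k+s}=\phi^s\mathcal L\mathcal S^s\zeta_k+o((\phi\rho)^k)$. By (A.7) and (C.1), for every large $k$ some $T\in(k,k+Nn]$ satisfies $|\mathsf D_T\Delta|\gtrsim(\phi\rho)^k$.

Apply Lemma A.1 to $\varepsilon\Delta$, with the lags $l\ge T+T_{\rm ini}$ deleted and with $\lambda\in(1/\rho,\phi)$. Then $\eta\lesssim\varepsilon(\phi\rho)^k$. Let $k$ be the largest integer with $\varepsilon(\phi\rho)^k\le c_0$, for a small constant $c_0$. The linear term is $\gtrsim c_0$ and the remainder is $\lesssim c_0^2$, which proves the claim. ∎

## Appendix D. Proof of Theorem 4.2

**(a) Part (i).** Take $\lambda=(\gamma/\hat\rho)^{1/2}$ as in Appendix B, and let $\Delta=g-g^*$. Then $\|\Delta\|_\lambda\to0$ uniformly on $\mathcal G(\sigma)$ as $\sigma\to0$. Whenever $\|\Delta\|_\lambda$ is small, the proof of Lemma A.1 gives $\|e_k\|\lesssim\|\Delta\|_\lambda$ for all $k$.

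The iterates thus eventually remain in a small ball around $(\operatorname{diag}(P_*^i,0))_i$. In the adapted norm used for (A.1), the Riccati map has Lipschitz constant below one on this ball. Hence the iterates converge to a fixed point $\tilde P$, whose gain satisfies $\|\tilde K-[K,0]\|\lesssim\|\Delta\|_\lambda$. Its profile $\kappa_j(g)=\tilde K\tilde A^{j-1}\tilde B$ has $\|\kappa(g)-\kappa^*\|_1\lesssim\|\Delta\|_\lambda$.

The nominal closed loop is block triangular with diagonal blocks $F$ and $\lambda V$, so the perturbed one is exponentially stable. Suppose that player $i$ adds $z_t$ to her prescribed input and the inputs remain square-summable. The state then tends to zero. Completing squares in (2.1) shows that her cost rises by $\frac12\sum_t\delta_i^{t-1}z_t^\top\tilde H^{ii}z_t$, where the diagonal block of the stage matrix satisfies $\tilde H^{ii}\succeq R^{ii}$. So $\kappa(g)$ is an FNE.

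If $g$ has finite order, the first-stage strategies lie in the finite-dimensional space of state feedbacks for a minimal realization, and so does their limit.

Inequality (B.2) passes to $T=\infty$. The lower bound in Appendix B(b) passes to the limit along a subsequence of horizons on which $l\le L$ is constant. Parts (c) and (d) of Appendix B are unchanged.

**(b) Part (ii): first-order conditions.** Suppose the claim fails. Along a sequence $l\to\infty$, the plants $g=g^*+\gamma^l\Delta^{(l)}$ then have finite-window FNEs $\kappa$ converging to $\kappa^*$ in $\ell^1$. We suppress the index $l$.

For an input sequence starting from rest, define the deviations $z_t=u_t-\sum_j\kappa_ju_{t-j}$. Then
$$\operatorname{col}(y_t,u_t)=\sum_{s\le t}\mathcal T_{t-s}z_s,\qquad\mathcal T_k=\operatorname{col}(\mathcal Y_k,\mathcal U_k),$$
where $\mathcal U$ is the convolution inverse of $I-\kappa$ and $\mathcal Y=g*\mathcal U$. For the nominal game,
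$$\mathcal T^*_0=\operatorname{col}(D,I),\qquad\mathcal T^*_k=\operatorname{col}(C+DK,K)F^{k-1}B\quad(k\ge1).$$
Inversion is continuous in the convolution algebra $\ell^1$, so $\mathcal T\to\mathcal T^*$ in $\ell^1$.

Let $\Omega^i=\operatorname{diag}(Q^i,R^i)$. For $j\in\mathbb Z$ and $k\ge0$, define
$$\mathsf H_j=\operatorname{col}_i\sum_{k\ge\max\{j,0\}}\delta_i^k(\mathcal T_kE^i)^\top\Omega^i\mathcal T_{k-j},\qquad\mathsf b_k=\operatorname{col}_i\big(\delta_i^k(\mathcal Y_kE^i)^\top Q^i\big).$$
For $j<0$, the matrix $\mathsf H_j$ gives the marginal costs of one-stage deviations made $|j|$ steps after an impulse. It vanishes at an FNE. So for finitely supported $z$,
$$\sum_{j\ge0}\mathsf H_jz_{t+j}=\operatorname{col}_i\sum_{k\ge0}\delta_i^k(\mathcal T_kE^i)^\top\Omega^i\operatorname{col}(y_{t+k},u_{t+k}).\tag{D.1}$$

The series $\mathsf H(q)=\sum_{j\ge0}\mathsf H_jq^j$ and $\mathsf b(q)=\sum_k\mathsf b_kq^k$ converge in the $\ell^1$ norm of their coefficients to the nominal series. Substituting $\mathcal T^*$ and using $P_*=\Phi(P_*)$, these are
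$$\mathsf H^*(q)=H+q\mathbf B(I-q\mathbf F)^{-1}\mathbf W,\qquad\mathsf b^*(q)=\mathbf D+q\mathbf B(I-q\mathbf F)^{-1}\mathbf C.$$

**(c) A zero that persists.** We have
$$\det\mathsf H^*(q)=\det H\,\frac{\det(I-q\mathcal S)}{\det(I-q\mathbf F)}.$$
By Hurwitz's theorem, there are points $q_l\to1/\mu$ and unit vectors $\chi_l$ with $\chi_l^\top\mathsf H(q_l)=0$. Along a subsequence, $\chi_l\to\chi$ with $\chi^\top\mathsf H^*(1/\mu)=0$.

Put $\psi_1^\top=-\chi^\top\mathbf B(\mu I-\mathbf F)^{-1}$. Then $\chi^\top H=\psi_1^\top\mathbf W$, so $\psi_1\ne0$ and
$$\psi_1^\top\mathcal S=\psi_1^\top\mathbf F-\chi^\top\mathbf B=\mu\psi_1^\top.$$
Thus $\psi_1$ is a nonzero multiple of $\psi$, and
$$\chi^\top\mathsf b^*(1/\mu)\,w=(\chi^\top\mathbf D-\psi_1^\top\mathbf C)\,w=-\psi_1^\top\mathcal Ew\ne0.\tag{D.2}$$

**(d) The contradiction.** Let $l>n$ and apply the input $u^\circ$, followed by zeros. For $t\ge1$, the only outputs that can be nonzero are $y_{l-n+j}=\gamma^la_jw$, $0\le j\le n$.

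The deviations are bounded uniformly in $l$. Because the window is finite, they eventually vanish. The right side of (D.1) is zero for $t>l$, and $\mathsf H_0\to H$ is invertible. Backward induction therefore gives $z_t=0$ for all $t>l$, whatever the window length.

Put $\hat z(q)=\sum_{t=1}^lz_tq^{l-t}$. Equations (D.1) for $1\le t\le l$ say that the first $l$ Taylor coefficients of
$$\mathsf H(q)\hat z(q)-\gamma^l\det(qI-A)\,\mathsf b(q)w$$
vanish. The remaining coefficients are bounded uniformly in $l$. Evaluating at $q_l$ and multiplying by $\chi_l^\top$ gives
$$\gamma^l\,|\det(q_lI-A)|\,|\chi_l^\top\mathsf b(q_l)w|\lesssim|q_l|^l.$$
By (D.2) and $\det(I-\mu A)\neq0$, the left side is $\gtrsim\gamma^l$. This contradicts $|q_l|\to1/\rho<\gamma$. ∎
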